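\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\begin{document}

\title{Heterogeneous Coded Distributed Computing: A Bounded Number of Merged Nodes Determines the Optimal Load within $1+\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider MapReduce on $K$ nodes with arbitrary computation loads, in the model of Xu and Tao: files are allocated uncoded, each function is reduced at one node, and the numbers of files and functions are large. For one particular function assignment, they proved a gap of $16+70e$ between their scheme and a cut-set bound. We give upper and lower bounds with gap $1+\epsilon$ for every system and every assignment. The cut-set bound is the first level of a hierarchy of lower bounds, whose $q$-th level merges the nodes into $q$ receivers and one helper. We prove that level $O(\epsilon^{-5}\log^2(1/\epsilon))$ is within $1+\epsilon$ of the information-theoretic optimum, whatever $K$ is, and that level $\Omega(1/\epsilon)$ is necessary. The proof finds the merging by sorting and lifts any code for the merged system, linear or not, to the original one. Consequently, for fixed $\epsilon$, a linear program of size independent of $K$ gives the optimal load within $1+\epsilon$, and a function assignment within $1+\epsilon$ of the joint optimum can be found in near-linear time. These algorithms use a finite list of codes whose length depends only on $\epsilon$ but is not bounded explicitly. For the best one-shot XOR shuffle, the linear program is fully explicit.
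\end{abstract}

\section{Introduction}
In a MapReduce system, the nodes first compute intermediate values (IVs) from their files and then exchange the IVs that their output functions require. Li \emph{et al.} \cite{Li} showed that mapping each file at several nodes allows this exchange to be coded, and they found the exact computation-communication tradeoff for identical nodes.

For unequal nodes, the optimum is known for three nodes with an even function assignment \cite{Kiamari}. The designs in \cite{Woolsey1,Woolsey2} treat networks made of homogeneous groups, and their shuffle is within a constant factor of the best one for their own file allocation. For clustered networks without disconnections, \cite{LiChengWu} obtains gaps of $2$ and $4$ relative to one-shot schemes. Sufficient conditions for optimality under a prescribed allocation are given in \cite{WangWu}, and nonuniform file popularity is studied in \cite{DengDong}.

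Xu and Tao \cite{XuTao} formulated the general problem, in which node $k$ maps a fraction $m_k$ of the files and reduces a fraction $w_k$ of the functions. They gave a scheme for all $(\m,\w)$. When $\w$ is proportional to $\m$, they proved it to be within $16+70e\approx206$ of the minimum load $L^*(\m,\w)$. Xu, Shao and Tao \cite{XuShaoTao} later bounded $L^*(\m,\w)$ from both sides by linear programs, which agree for approximately homogeneous and grouped homogeneous systems. Their achievability program, like its caching counterpart \cite{IZY}, has variables for every subset of nodes. These works leave open how closely the optimum of a large heterogeneous system can be approached. One difficulty is that the shuffle is an index coding problem with exponentially many messages, so codes of ever greater complexity might keep lowering the load as $K$ grows.

In this paper, we show that they cannot lower it by more than a factor $1+\epsilon$ beyond a complexity that depends only on $\epsilon$. We work in the model of \cite{XuTao}, with sufficiently many files and functions. Merging nodes can only make the shuffle easier, so every merged system yields a lower bound. Our main result is that some merged system with $O(\epsilon^{-5}\log^2(1/\epsilon))$ nodes is already as hard as the original, up to a factor $1+\epsilon$ (Theorem~\ref{thm:main}). No restriction is placed on $K$, $\m$, $\w$ or the form of the code. For each fixed $\epsilon$, this gives algorithms with $O(K\log K)$ operations that approximate $L^*(\m,\w)$ (Theorem~\ref{thm:lp}) and solve the joint design problem of \cite{XuTao} (Theorem~\ref{thm:joint}) within $1+\epsilon$. The algorithms contain a constant, depending on $\epsilon$, that is obtained by compactness. It is not needed when only one-shot schemes compete (Corollary~\ref{cor:os}).

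Several ingredients come from earlier work. We use the compulsory files of \cite{XuTao}, the helper nodes of \cite{Yu}, and the independent placement of \cite{MAN,WangLi}. Letting users take random roles in a smaller scheme appears in \cite{Jin,Chen}. There, users with the same role are served in turn, whereas Lemma~\ref{lem:copy} serves them together. The last step of Appendix~A adapts linear grouping from bin packing \cite{FL}.

\textbf{Notations:} We write $[K]=\{1,\ldots,K\}$, $m(\cT)=\sum_{k\in\cT}m_k$ and $w(\cT)=\sum_{k\in\cT}w_k$. Constants in $O(\cdot)$ are absolute, except in operation counts, where they may depend on $\epsilon$. An operation is an arithmetic step, a comparison, or a rounding to a power of a fixed number.

\section{System Model}
There are $N$ files and $Q$ output functions, and each file yields one $T$-bit IV per function. Node $k$ maps at most $m_kN$ files and reduces $w_kQ$ functions, with no function reduced twice. We call it a node $(m_k,w_k)$. We allow $m_k\in[0,1]$ with $R\triangleq m([K])\ge1$. Since the load scales linearly with $\w$, we allow all $w_k\ge0$ without normalization. The \emph{missing fraction} and the \emph{demand} of node $k$ are
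\[
u_k\triangleq1-m_k,\qquad d_k\triangleq w_ku_k .
\]

\textbf{Map phase}: A file allocation is a distribution $p$ on the nonempty sets $\cS\subseteq[K]$ with $\sum_{\cS\ni k}p(\cS)\le m_k$ for all $k$. \emph{Batch} $\cS$ consists of the $p(\cS)N$ files mapped by exactly the nodes in $\cS$.

\textbf{Shuffle phase}: For $k\notin\cS$, the IVs that node $k$ needs from batch $\cS$ form \emph{block} $(k,\cS)$. Its size is $w_kp(\cS)$ in units of $QNT$ bits. IVs in no block can be fixed to zero. Each node broadcasts an arbitrary function of the blocks that it knows.

\textbf{Reduce phase}: Node $k$ must recover all blocks $(k,\cdot)$ exactly, for all values of the IVs.

Let $\ell(\mathbf b)$ be the least total number of broadcast bits when block $(k,\cS)$ has $b_{k,\cS}$ bits. For large $N$ and $Q$, the minimum communication load is
\begin{equation}\label{eq:def}
L^*(\m,\w)=\min_p C\big((w_kp(\cS))_{k,\cS}\big),\qquad
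C(\mathbf a)\triangleq\lim_{s\to\infty}\frac{\ell(\lceil s\mathbf a\rceil)}{s}.
\end{equation}
The limit exists because codes can be concatenated. The function $C$ is monotone, subadditive and positively homogeneous, and $C(\mathbf a)\le\|\mathbf a\|_1$. Hence $L^*$ is nonincreasing and convex in $\m$, and nondecreasing and homogeneous in $\w$. Raising $w_k$ by $\delta$ adds at most $\delta u_k$ to $L^*$, since the extra IVs can be sent uncoded.

A code works for all values of its blocks, so it can be run on other data. Call the nodes of the code \emph{roles}. Let each role be played by a set of actual nodes, which must be nonempty if the role transmits. Fill each block $(v,\cS)$ with a string known to all players of the roles in $\cS$. After the code is run, every player of $v$ knows the strings in the blocks $(v,\cdot)$. We call this a \emph{session}. In a session at \emph{scale} $\theta$, all block sizes and the load are multiplied by $\theta$. We use finitely many sessions, so rounding errors vanish in \eqref{eq:def}.

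A \emph{server} is a node $(1,0)$. We may assume that it maps every file and makes every transmission. Let $B(\m,\w)$ be the minimum load after a server is added, which is defined even if $R<1$. Let $B(\cA)$ be the same quantity for the nodes of $\cA$ alone. For disjoint sets,
\begin{equation}\label{eq:sub}
B(\cA)\le w(\cA),\qquad B(\cA\cup\cA')\le B(\cA)+B(\cA'),
\end{equation}
since the server can send uncoded IVs and can serve the two sets separately.

\section{Communication Load at a Given Function Assignment}
We begin with an example, then define the lower bounds, and then develop the scheme that matches them.

\subsection{An Example}\label{sec:example}
The following system shows that a sharper analysis of the scheme in \cite{XuTao} cannot close the gap. Let $K=n+2$ and $\delta=1/K^2$. Nodes $1,\ldots,n$ are $(1/K,2/n)$, node $n+1$ is $(1-\delta,1/\delta)$, and node $n+2$ is $(1-\delta,0)$. In that scheme the first $n$ nodes get no optional files, and only one other node has a demand. Nothing is coded, and the load is $\sum_kd_k=3-2/K$.

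\subsubsection{Map phase design}
Give a batch $\cN_0$ of size $\delta$ to every node except $n+1$. For $i\in[n]$, give a batch $\cN_i$ of size $1/K-\delta$ to nodes $i$, $n+1$ and $n+2$. The remaining files, a fraction between $2/K$ and $3/K$, go to node $n+1$ only.

\subsubsection{Shuffle phase design}
For each pair $i<j$ in $[n]$, node $n+2$ XORs what $i$ needs from $\cN_j$ with what $j$ needs from $\cN_i$. The concatenation of these strings has size $(n-1)(1/K-\delta)<1$ and is known to node $n+1$. What node $n+1$ needs from $\cN_0$ has size $1$ and is known to all other nodes. Node $n+2$ broadcasts the XOR of these two strings, and node $n+1$ sends the remaining IVs uncoded. Thus $L^*\le1+6/K$, and the load of \cite{XuTao} exceeds the optimum by a factor approaching $3$.

\subsection{Lower Bounds by Merging}
\begin{lemma}[Merging]\label{lem:merge}
Replacing a set $\cT$ of nodes by one node $(\min\{1,m(\cT)\},w(\cT))$ does not increase $L^*$.
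\end{lemma}
\begin{proof}
The new node maps the union of the files of $\cT$ and plays all roles in $\cT$. From each batch $\cS$ disjoint from $\cT$ it receives blocks of total size $w(\cT)p(\cS)$, as required.
\end{proof}

Let $\cP=(\cT_0,\ldots,\cT_q)$ be a partition of $[K]$, with empty parts allowed. Merge each part, and set the assignment of the node formed from $\cT_0$ to zero. Let $L_\cP$ be the minimum load of this $(q+1)$-node system. By Lemma~\ref{lem:merge},
\begin{equation}\label{eq:level}
L_q(\m,\w)\triangleq\max_\cP L_\cP\le L^*(\m,\w).
\end{equation}
The first level is
\[
L_1(\m,\w)=\max_{\cT\subseteq[K]}\,(1-m(\cT))\,w(\cT),
\]
which is exactly the cut-set bound of \cite[Lemma 1]{XuTao}. Merging nodes into the server shows that $B(\cA)$ is monotone in $\cA$ and that $B$ also obeys the cut-set bound. In particular, $d_k\le B\le L^*$.

\subsection{General Scheme}
To reverse \eqref{eq:level}, we must turn a code for few nodes into a code for many, without knowing how the code works. We use three such transformations. In each, the nodes that are not mentioned keep their parameters.

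\begin{lemma}[Dividing the mapped files]\label{lem:split}
Let $\theta_j\ge0$ and $\sum_j\theta_j=1$. Replacing a node $(m,w)$ by the nodes $(\theta_jm,\theta_jw)$ increases $L^*$ by at most $mw$.
\end{lemma}
\begin{proof}
Let $v$ be the old node. Divide every batch $\cS\ni v$ among the new nodes in proportions $\theta_j$. For each $j$, run a session at scale $\theta_j$ in which $j$ plays $v$ and the other old nodes play themselves. A block $(k,\cS)$ with $v\in\cS$ is filled from the part of $\cS$ given to $j$. A block $(v,\cS)$ holds everything that $j$ needs from $\cS$. Every other block holds a fresh $\theta_j$-fraction of its old content.

These sessions together have the old load. Node $j$ still lacks IVs from the files of $v$ that it was not given. They have size at most $\theta_jwm$ and are sent uncoded.
\end{proof}

\begin{lemma}[Dividing the missing files]\label{lem:miss}
Consider a node with missing fraction $u$ and demand $d$. Let $u_j>0$ and $\sum_ju_j\le u$. Replacing it by nodes with missing fractions $u_j$, each with demand $d$, does not increase $B$.
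\end{lemma}
\begin{proof}
Let $v$ be the old node, and let $w=d/u$. In each batch $\cS\not\ni v$, choose disjoint parts of relative sizes $u_j/u$. New node $j$ maps all files outside its own parts. It needs IVs of size $(d/u_j)(u_j/u)p(\cS)=wp(\cS)$ from $\cS$. Fill block $(v,\cS)$ with the XOR of these strings over $j$, and let all new nodes play $v$. Each of them has all the files of $v$, so it decodes the XOR. It also knows every summand except its own.
\end{proof}

\begin{lemma}[Copying identical nodes]\label{lem:copy}
Let a system contain $n$ nodes $(m,w)$, and put $m^+=\frac{nm+1}{n+1}$. Replace them by any finite family of nodes $(\theta_jm^+,\theta_jw)$, $j\in\cJ$, with $\theta_j\in[0,1]$. Then $B$ increases by at most $w$. If all $\theta_j=1$, it does not increase.
\end{lemma}
\begin{proof}
Let $\cV$ be the set of the $n$ old nodes, and let $p$ be an optimal allocation for the old system.

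\emph{Map phase design.} Put $\gamma_\cS=(|\cS\cap\cV|+1)/(n+1)$. Let $\pi_\cS$ be the law of the random subset of $\cJ$ that contains each $j$ independently with probability $\theta_j\gamma_\cS$. Let $\pi_\cS^{-j}$ be its marginal on $\cJ\setminus\{j\}$. Divide batch $\cS$ into sub-batches $(\cS,\cX)$, $\cX\subseteq\cJ$, of sizes $p(\cS)\pi_\cS(\cX)$. Allocate $(\cS,\cX)$ to $(\cS\setminus\cV)\cup\cX$. The computation load of $j$ is $\theta_j\sum_\cS p(\cS)\gamma_\cS\le\theta_jm^+$.

\emph{Shuffle phase design.} Take two extra labels $0$ and $*$, and draw $f:\cJ\to\cV\cup\{0,*\}$ with independent coordinates. Each label in $\cV\cup\{0\}$ has probability $\theta_j/(n+1)$ for $f(j)$, and $*$ has probability $1-\theta_j$. For $v\in(\cV\cup\{0\})\setminus\cS$, the set
\[
\Psi_{v,\cS}\triangleq f^{-1}\big((\cS\cap\cV)\cup\{v\}\big)
\]
has law $\pi_\cS$. For every value of $f$, run a session at scale $\Pr(f)$ in which $v\in\cV$ is played by $f^{-1}(v)$ and the other old nodes play themselves. Only the server transmits, so unplayed roles cause no problem. Fill the blocks as follows.
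\begin{itemize}
\item For $k\notin\cV$, block $(k,\cS)$ holds fresh IVs that $k$ needs from sub-batch $(\cS,\Psi_{0,\cS})$.
\item For $v\in\cV$, block $(v,\cS)$ holds the XOR, over $j\in f^{-1}(v)$, of fresh IVs that $j$ needs from sub-batch $(\cS,\Psi_{v,\cS}\setminus\{j\})$. Each summand has the full block size $\Pr(f)wp(\cS)$.
\end{itemize}
Every player of a role in $\cS$ maps all sub-batches used in these blocks, so the session is valid. Each $j\in f^{-1}(v)$ knows the other summands of block $(v,\cS)$ and recovers its own.

Now sum over $f$. From $(\cS,\cX)$, an old node $k\notin\cS\cup\cV$ receives $w_kp(\cS)\pi_\cS(\cX)$, which is all that it needs. A new node $j\notin\cX$ receives
\[
|\cV\setminus\cS|\,\frac{\theta_j}{n+1}\,\pi_\cS^{-j}(\cX)\,wp(\cS)
=\theta_j(1-\gamma_\cS)\,\pi_\cS^{-j}(\cX)\,wp(\cS),
\]
while it needs $\theta_j(1-\theta_j\gamma_\cS)\pi_\cS^{-j}(\cX)wp(\cS)$. The difference is
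\[
(1-\theta_j)\,wp(\cS)\,\pi_\cS(\cX\cup\{j\}),
\]
which is zero if $\theta_j=1$. Otherwise, for each $\cS$ and $\Psi\subseteq\cJ$, the server sends the zero-padded XOR over $j\in\Psi$ of what $j$ still needs from $(\cS,\Psi\setminus\{j\})$. This message has size at most $wp(\cS)\pi_\cS(\Psi)$, and these sizes sum to at most $w$.
\end{proof}

Lemma~\ref{lem:copy} needs a server and slightly more computation. The next lemma removes both requirements at a small cost. Define
\begin{equation}\label{eq:tau}
\cH(t)\triangleq\{k:d_k>tm_k\},\qquad
\tau\triangleq\min\{t\ge0:w(\cH(t))\le t\}.
\end{equation}
The minimum exists because $w(\cH(t))$ is nonincreasing and right-continuous.

\begin{lemma}\label{lem:stab}
Write $B=B(\m,\w)$.
\begin{enumerate}
\item[(a)] If $d_k\le tm_k$ for all $k$, where $t\ge0$, then $B\le t$.
\item[(b)] $\tau/5\le B\le2\tau$.
\item[(c)] If $0\le\eta\le\frac12$ and $m_k-m_k'\le\eta\,m_k(1-m_k)$ for all $k$, then $B(\m',\w)\le(1+30\eta)B$.
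\item[(d)] If $R\ge3$, then $L^*(\m,\w)\le\big(1+\frac{30}{R-1}\big)B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use the product allocation $\pi$ with marginals $\m$, as in \cite{MAN,WangLi}. For $k\in\Psi$, the hypothesis gives $w_k\pi(\Psi\setminus\{k\})\le t\pi(\Psi)$. One XOR of size $t\pi(\Psi)$ for each set $\Psi$ therefore suffices.

(b) The upper bound follows from \eqref{eq:sub} and from (a) applied outside $\cH(\tau)$. If $B=0$, all demands vanish and $\tau=0$. Otherwise let $\cH=\cH(5B)$. Each $k\in\cH$ has $5Bm_k<d_k\le B$, so $m_k<1/5$. If $m(\cH)\ge2/5$, some $\cT\subseteq\cH$ has $m(\cT)\in[2/5,3/5]$. The cut-set bound then gives
\[
B\ge5B\,m(\cT)(1-m(\cT))\ge6B/5,
\]
a contradiction. Hence $m(\cH)<2/5$, and the cut-set bound gives $w(\cH)\le5B/3$. Thus $\tau\le5B$.

(c) Put $m_k''=m_k(1+m_k)/2$. For $k\notin\cH(\tau)$ we have $w_k(1-m_k'')=d_k(1+m_k/2)\le2\tau m_k''$. Hence $B(\m'',\w)\le3\tau\le15B$. Since $\m'\ge(1-2\eta)\m+2\eta\m''$, convexity gives the claim.

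(d) As in \cite{XuTao}, first divide the files into disjoint compulsory parts, here of sizes $l_k=m_k/R$. Node $k$ acts as the server for its own part. On that part, the other nodes use an optimal scheme with computation loads $P_j=(m_j-l_j)/(1-l_j)$. In total, node $j$ maps at most $l_j+(1-l_j)P_j=m_j$. Since $m_j-P_j=m_j(1-m_j)/(R-m_j)$, part (c) applies with $\eta=1/(R-1)$.
\end{proof}

\subsection{The Multiplicative Gap}
Combining these transformations gives our main result, which is proved in Appendix~A.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,\frac12]$ there is an integer $q=O(\epsilon^{-5}\log^2(1/\epsilon))$ such that every system $(\m,\w)$, with any number $K$ of nodes, has a partition $\cP=(\cT_0,\ldots,\cT_q)$ satisfying
\[
L_\cP\le L_q(\m,\w)\le L^*(\m,\w)\le(1+\epsilon)L_\cP .
\]
The partition can be found with $O(K\log K)$ operations.
\end{theorem}

\begin{remark}[Homogeneous system]
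The level must satisfy $q\ge1/(2\epsilon)$. Take $m_k=(q+1)/K$ and $w_k=1/K$, so that $L^*=\frac1{q+1}-\frac1K$ by \cite{Li}. In any partition, some part has computation load at least $1$ and can act as a server. At most $q$ merged nodes have a demand, and each has the form $(M_i,M_i/(q+1))$ with $M_i<1$. With the product allocation $\pi$, the XOR for a set $\Psi$ has size $\pi(\Psi)\max_{i\in\Psi}(1-M_i)/(q+1)$. The load is therefore $(1-\mathbb EY)/(q+1)$, where $Y=\min_{i\in\Psi}M_i$, $\Psi\sim\pi$ and $\min\emptyset=1$. A union bound gives $\Pr(Y\le y)\le qy$ for $y<1$, so $\mathbb EY\ge1/(2q)$. Hence $L^*/L_q>1+1/(2q)$ for large $K$.
\end{remark}

The merged system has a bounded number of nodes, but its parameters can range over arbitrarily many scales. One finite list of codes nevertheless suffices. Let $(\mathbf M,\mathbf W)$ be the merged system of Theorem~\ref{thm:main}. For $t\ge1$, let $\mathbf b$ range over the nonnegative integer block-size vectors on $q+1$ nodes with $\|\mathbf b\|_1\le t$. Each $\ell(\mathbf b)$ can be found by exhaustive search. Define
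\begin{equation}\label{eq:lp}
\widehat L_t\triangleq\min_{p,\;\mathbf y\ge0}\Big\{\sum_{\mathbf b}y_{\mathbf b}\,\ell(\mathbf b):\ \sum_{\mathbf b}y_{\mathbf b}\,b_{i,\cS}\ge W_i\,p(\cS)\ \text{for all blocks }(i,\cS)\Big\},
\end{equation}
where $p$ ranges over the allocations for $\mathbf M$.

\begin{theorem}\label{thm:lp}
For every $\epsilon\in(0,\frac12]$ there is an integer $t(\epsilon)$ such that, for every system and every $t\ge t(\epsilon)$,
\[
\frac{\widehat L_t}{1+\epsilon}\le L^*(\m,\w)\le(1+\epsilon)\widehat L_t .
\]
The upper bound holds for all $t\ge1$. The size of the linear program \eqref{eq:lp} depends only on $\epsilon$ and $t$.
\end{theorem}
\begin{proof}
Let $C_t(\mathbf a)=\min\{\sum y_{\mathbf b}\ell(\mathbf b):\sum y_{\mathbf b}\mathbf b\ge\mathbf a,\ \mathbf y\ge0\}$. Concatenating codes gives $C_t\ge C$. Thus $\widehat L_t\ge L_\cP$, and Theorem~\ref{thm:main} gives the upper bound.

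Using $\mathbf b=\lceil s\mathbf a\rceil$ with weight $1/s$ shows that $C_t\to C$ pointwise. These functions are monotone, subadditive and at most $\|\cdot\|_1$, so they are $1$-Lipschitz. The convergence is therefore uniform on the simplex $\|\mathbf a\|_1=1$. On that simplex $C\ge1/(q+1)$, because some node must receive that much. By homogeneity, $C_t\le(1+\epsilon)C$ everywhere once $t$ is large. Then $\widehat L_t\le(1+\epsilon)L_\cP\le(1+\epsilon)L^*$.
\end{proof}

Call a code \emph{one-shot} if every transmitted bit is an XOR of IV bits, each of which is needed by a node that knows all the others in that XOR. The schemes of \cite{Li,Woolsey1,XuTao} are of this kind.

\begin{corollary}\label{cor:os}
Theorem~\ref{thm:main} also holds when all loads are minimized over one-shot codes. The minimum one-shot load of any system is given within $1+\epsilon$ by an explicit linear program of size $2^{O(q^2)}$.
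\end{corollary}
\begin{proof}
In each of our sessions, a block is filled with an XOR of IV strings. The players that must know the block know every summand, and the receiver of a summand knows the other summands. So sessions of one-shot codes are one-shot, as are all our additional transmissions. The cut-set bound holds for every code. The proof of Theorem~\ref{thm:main} therefore applies unchanged.

A one-shot code is a collection of single XORs, each containing at most one bit for each receiver. On $q+1$ nodes there are $2^{O(q^2)}$ such patterns. Using them in \eqref{eq:lp}, each with cost $1$, gives the exact one-shot optimum of the merged system.
\end{proof}

\section{Function Assignment}
\subsection{Joint design}
As in \cite{XuTao}, assume now that $m_k<1$ for all $k$. The joint optimum is
\[
L^*(\m)\triangleq\min_{\w:\;w([K])=1}L^*(\m,\w).
\]
Since Theorem~\ref{thm:main} is uniform in $\w$, the bound $\min_\w L_q(\m,\w)$ is within $1+\epsilon$ of $L^*(\m)$. A nearly optimal assignment can also be found efficiently. The proof is in Appendix~B.

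\begin{theorem}\label{thm:joint}
For every fixed $\epsilon>0$ there exists an algorithm that, given $\m\in[0,1)^K$ with $R\ge1$, uses $O(K\log K)$ operations and returns $\w$ with $w([K])=1$ and
\[
L^*(\m,\w)\le(1+\epsilon)L^*(\m).
\]
The algorithm uses the non-explicit constant $t(\cdot)$ of Theorem~\ref{thm:lp}.
\end{theorem}

A file allocation and a shuffle for this assignment are obtained by solving \eqref{eq:lp} and applying the transformations of Appendix~A to the solution.

\subsection{Comparison with other works}
The gap $16+70e$ in \cite{XuTao} concerns the computation-aware assignment. The constant $115$ in that paper compares an achievable load with the optimum of a homogeneous system, which is not a lower bound on $L^*(\m)$. The guarantees of \cite{Woolsey1,Woolsey2} fix the allocation, and those of \cite{LiChengWu} restrict the code. Theorems~\ref{thm:main}--\ref{thm:joint} compare with the optimum over all allocations and all codes. They give no closed form, and they do not replace the exact results of \cite{Kiamari,XuShaoTao,WangWu} where those apply.

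\subsection{Discussion on the required numbers of nodes, codes and files}
The required level lies between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-5}\log^2(1/\epsilon))$, and we do not know the right exponent. We also give no bound on $t(\epsilon)$. Increasing $t$ in \eqref{eq:lp} reaches the stated accuracy for all systems at once, but our proof does not say when. Finally, the lifted schemes can need a number of files at least exponential in $K$, as does the scheme of \cite{XuTao}. Our operation counts refer to computing the load, the assignment and the parameters of the scheme, and not to listing its sub-batches.

\section*{Appendix A: Proof of Theorem~\ref{thm:main}}
\setcounter{subsection}{0}
If $\tau=0$, all demands vanish and $L^*=0$. Otherwise scale $\w$ so that $\tau=1$. Then $L^*\ge1/5$ by Lemma~\ref{lem:stab}(b). It therefore suffices to prove $L^*\le L_\cP+O(\epsilon)$ when $1/\epsilon\ge10$ is an integer, and then to shrink $\epsilon$ by a constant factor. Put
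\[
\lambda=1+\epsilon,\qquad g=\epsilon^{-1}\log(1/\epsilon),\qquad \cH=\cH(1).
\]
By \eqref{eq:tau}, $m(\cH)\le w(\cH)\le1$ and $d_k\le1$ for all $k$. Call node $k$ \emph{small} if $m_k\le\epsilon^2$, and \emph{large} otherwise. Small nodes outside $\cH$ have $w_k\le2m_k$.

\subsection{Selecting the nodes whose demands matter}
Let $\w_\cA$ agree with $\w$ on $\cA$ and be zero elsewhere.

\begin{lemma}\label{lem:core}
There is a set $\cA$, consisting of $O(g^2/\epsilon^3)$ large nodes and of small nodes with total computation load $O(g/\epsilon)$, such that
\[
L^*(\m,\w)\le L^*(\m,\w_\cA)+O(\epsilon).
\]
\end{lemma}
\begin{proof}
If $R<1/\epsilon$, take $\cA=[K]$. Otherwise Lemma~\ref{lem:stab}(d) gives $L^*(\m,\w)\le B([K])+O(\epsilon)$. Since $B(\cA)\le L^*(\m,\w_\cA)$, it suffices to find $\cA$ with $B([K])\le B(\cA)+O(\epsilon)$. We delete nodes in three steps and show that each step lowers $B$ by $O(\epsilon)$. As $B([K])\le2$, a factor $1+O(\epsilon)$ amounts to an additive term $O(\epsilon)$.

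\textbf{Step 1 (low demand)}: Delete all nodes with $d_k\le\epsilon m_k$. By \eqref{eq:sub} and Lemma~\ref{lem:stab}(a), this lowers $B$ by at most $\epsilon$.

\textbf{Step 2 (small nodes)}: The remaining small nodes outside $\cH$ have $w_k/m_k\in(\epsilon,2]$. Divide them into $O(g)$ classes according to the interval $[\sigma,\lambda\sigma)$ containing this ratio, where $\sigma$ is an integer power of $\lambda$. If every class has total computation load below $2/\epsilon$, delete nothing.

Otherwise take the largest $\sigma$ whose class has computation load at least $2/\epsilon$. Let $\cJ$ be the union of this class and all lower ones. Within this class, greedily form $n=\epsilon^{-2}$ disjoint groups, each with computation load in $[\epsilon,\lambda\epsilon)$. Delete the rest of $\cJ$. The small nodes that remain lie in $\cH$, in these groups, or in higher classes. Their total computation load is $O(g/\epsilon)$.

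We now restore $\cJ$ from the groups. By Lemma~\ref{lem:merge} and monotonicity, replacing each group by a node $(\lambda\epsilon,\sigma\epsilon)$ does not increase $B$. Apply Lemma~\ref{lem:copy} to these $n$ nodes, with $\theta_j=m_j/(\lambda\epsilon)$ for $j\in\cJ$. This costs at most $\sigma\epsilon\le2\epsilon$. The computation load and the assignment of new node $j$ satisfy
\[
\theta_jm^+\le\theta_j(\lambda\epsilon+\epsilon^2)\le\lambda m_j,\qquad
\theta_j\sigma\epsilon=\sigma m_j/\lambda\ge w_j/\lambda^2 .
\]
Apply Lemma~\ref{lem:stab}(c) with $\eta=2\epsilon$, and multiply all assignments by $\lambda^2$. This recovers every node of $\cJ$ at a further factor $1+O(\epsilon)$.

\textbf{Step 3 (large nodes)}: The remaining large nodes have $m_k\in(\epsilon^2,1)$ and $d_k\in(\epsilon^3,1]$. Describe each by $d_k$ and $x_k=m_k/u_k$, so that $w_k=d_k(1+x_k)$. Round $d_k$ and $x_k$ up to integer powers of $\lambda$. This raises $w_k$ by a factor of at most $\lambda^2$, and it raises $m_k$ to some $\tilde m_k$ with $\tilde m_k-m_k\le\epsilon\,\tilde m_k(1-\tilde m_k)$. By Lemma~\ref{lem:stab}(c), the value of $B$ on every subset changes by a factor $1\pm O(\epsilon)$. We may thus work with the rounded nodes.

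Nodes with the same $(d,x)$ form a \emph{type}, and types with the same $d$ form a \emph{row}. There are $O(g)$ rows. In each row, order the nonempty types by increasing $x$. Put
\[
J=\epsilon^{-1}+\lceil\log_\lambda(2\epsilon^{-5})\rceil=O(g).
\]
From each of the first $J$ types of each row keep $\epsilon^{-3}$ nodes, or all of them if there are fewer. Delete the other large nodes. This leaves $O(g^2/\epsilon^3)$ large nodes. We restore the deleted ones in two rounds.

\emph{Round 1: the first $J$ types.} Suppose that such a type lost nodes. Apply Lemma~\ref{lem:copy}, with all $\theta_j=1$, to its $n=\epsilon^{-3}$ kept nodes. At no cost, this gives the original number of nodes with the original assignment. Their computation load satisfies
\[
m^+-m=(1-m^+)/n\le\epsilon\,m^+(1-m^+),
\]
because $m^+>\epsilon^2$. Do this for all such types, and then apply Lemma~\ref{lem:stab}(c) once, with $\eta=\epsilon$.

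\emph{Round 2: the later types.} Consider a row with demand $d$ and more than $J$ types. Choose one node from each of its first $1/\epsilon$ types, and let $u^*,x^*$ be the parameters of the last one. Each chosen node has missing fraction $u\ge u^*$. By Lemma~\ref{lem:miss}, replace it at no cost by two nodes with demand $d$ and missing fractions $(1-\epsilon^3)u$ and $\epsilon^3u^*$.

The first node takes the place of the chosen one. Its assignment is larger than required. Its computation load $\tilde m>\epsilon^2$ is too large by $\epsilon^3u\le2\epsilon\,\tilde m(1-\tilde m)$.

The second nodes form $1/\epsilon$ identical nodes. By Lemma~\ref{lem:copy}, they yield at no cost any number of copies with missing fraction $\epsilon^3u^*/\lambda$ and demand $d/\lambda$. Take one copy for each deleted node $k$ beyond the $J$-th type. Such a node has $x_k\ge2\epsilon^{-5}x^*$, and $x^*>\epsilon^2/u^*$. Hence
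\[
u_k<1/x_k\le\epsilon^3u^*/2\le\epsilon^3u^*/\lambda .
\]
Lemma~\ref{lem:miss}, with a single new node, turns the copy into $(m_k,w_k/\lambda)$.

Do this for all rows. Then apply Lemma~\ref{lem:stab}(c) once, with $\eta=2\epsilon$, and multiply all assignments by $\lambda$. The two rounds restore all large nodes at a factor $1+O(\epsilon)$.
\end{proof}

\subsection{Merging the remaining small nodes}
We now work with the system $(\m,\w_\cA)$, without a server. Let $\mu=O(g/\epsilon)$ be the total computation load of the small nodes in $\cA$. Their total assignment is at most $1+2\mu$. Put $\omega=\epsilon/(1+\mu)$, and define $\cP$ as follows.
\begin{itemize}
\item The part $\cT_0$ consists of the nodes with zero assignment in $\w_\cA$.
\item Let $\cF$ be the set of small nodes of $\cA$ with $0<w_k\le\omega$. Sort $\cF$ by increasing $m_k/w_k$. Cut it into consecutive groups with total assignment in $[\omega,2\omega)$, except that the last may have less.
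\item Every other node forms a part by itself.
\end{itemize}
The number of parts is at most
\[
O(g^2/\epsilon^3)+(1+2\mu)/\omega+2=O\big(\epsilon^{-5}\log^2(1/\epsilon)\big).
\]
It remains to undo the merging. Lemma~\ref{lem:split} restores $\cT_0$ at no cost, since its assignment is zero.

Lay the nodes of $\cF$ along $I=[0,w(\cF))$ in sorted order, with node $k$ on an interval $I_k$ of length $w_k$. On the interval of a group whose merged node is $(M_i,W_i)$, set $\psi=M_i/W_i$. Consider any partition of $I$ into sets $E_k$, $k\in\cF$, each a finite union of intervals. Divide every merged node in proportion to its overlaps with the sets $E_k$ (Lemma~\ref{lem:split}), and merge the pieces belonging to the same $k$ (Lemma~\ref{lem:merge}). We obtain nodes with computation load at most $\int_{E_k}\psi$ and assignment equal to the length $|E_k|$. The cost is at most $\sum_iM_iW_i\le2\omega\mu$.

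Start with $E_k=(I_k-2\omega)\cap I$. If $z\in E_k$, the group containing $z$ ends before the point $z+2\omega\in I_k$. All members of that group thus come no later than $k$, so $\psi(z)\le m_k/w_k$. Hence $\int_{E_k}\psi\le m_k$. Since $\int_I\psi\le m(\cF)$, the unused end of $I$ can be distributed among the sets $E_k$ while keeping these inequalities. The total shortfall $\sum_k\max\{0,w_k-|E_k|\}$ is at most $2\omega$, and the corresponding IVs are sent uncoded. Therefore
\[
L^*(\m,\w_\cA)\le L_\cP+2\omega\mu+2\omega=L_\cP+2\epsilon .
\]
With Lemma~\ref{lem:core}, this gives $L^*\le L_\cP+O(\epsilon)$. Computing $\tau$, $\cA$ and $\cP$ takes a constant number of sorts and linear passes. This proves Theorem~\ref{thm:main}.

\section*{Appendix B: Proof of Theorem~\ref{thm:joint}}
\setcounter{subsection}{0}
We keep $\epsilon$, $\lambda$, $g$, $x_k$ and the terms small and large from Appendix~A. Since all $m_k<1$, we have $L^*(\m)>0$. Scale an optimal assignment $\w^*$ so that $L^*(\m,\w^*)=1$, and let $Z=w^*([K])=1/L^*(\m)$. It suffices to find a nonzero $\w$ with
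\begin{equation}\label{eq:goal}
L^*(\m,\w)/w([K])\le(1+O(\epsilon))/Z,
\end{equation}
and then to normalize it. Under $\w^*$ we have $d_k\le1$ and $\tau\le5$. By \eqref{eq:tau}, every set $\cF$ of small nodes satisfies
\begin{equation}\label{eq:smallw}
w^*(\cF)\le5+10\,m(\cF).
\end{equation}

\subsection{$R\ge\epsilon^{-7}$}
Return $w_k=x_k$, the proportions used in \cite{Woolsey1}. By Lemma~\ref{lem:stab}(a) and (d), $L^*(\m,\w)\le1+O(\epsilon)$. Let $\cE=\{k:w_k^*>\lambda^4x_k\}$. We show that $w^*(\cE)=O(\epsilon^{-6})$. Since $\sum_kx_k\ge R$, this gives $Z\le(1+O(\epsilon))\sum_kx_k$, and \eqref{eq:goal} follows.

We use the converse of \cite{Yu}, restated in \cite[Lemma 1]{WangWu}. When each IV is needed by at most one node, it reads $C(\mathbf a)\ge\sum_{k,\cS}a_{k,\cS}/|\cS|$. The function $(n-s)/(s+1)$ is convex and decreasing in $s$. Hence $n$ nodes $(m,w)$ with a server have
\begin{equation}\label{eq:hom}
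B\ge\frac{nw(1-m)}{1+nm}.
\end{equation}

A large node in $\cE$ has $m_k<d_k/\lambda^4\le1/\lambda$. Thus $x_k\in(\epsilon^2,1/\epsilon]$ and $w_k^*\le2/\epsilon$. Divide these nodes into $O(g)$ classes with $x_k\in[x,\lambda x)$. Suppose that one class contains $\epsilon^{-3}$ nodes. Raise their computation loads until $x_k=\lambda x$, and lower their assignments to $\lambda^4x$. Then \eqref{eq:hom} gives $B\ge\lambda^2>1$, a contradiction. So the large nodes of $\cE$ have total assignment $O(g/\epsilon^4)=O(\epsilon^{-6})$.

Suppose that the small nodes of $\cE$ have total computation load at least $2/\epsilon$. As in Step~2, merging and monotonicity give $\epsilon^{-2}$ nodes $(\lambda\epsilon,\lambda^4\epsilon)$. Then \eqref{eq:hom} gives $B\ge\lambda^2(1-\lambda\epsilon)>1$, again a contradiction. By \eqref{eq:smallw}, these nodes have total assignment $O(1/\epsilon)$.

\subsection{$R<\epsilon^{-7}$}
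Greedily pack the nodes with $m_k\le\epsilon^8$ into groups with computation load below $2\epsilon^8$, all but one having at least $\epsilon^8$. Merge each group and keep the other nodes. This gives $n\le\epsilon^{-15}+1$ nodes, whose computation loads $\mathbf M$ do not depend on $\w^*$.

Given an assignment $\mathbf W$ for these nodes, divide the share of each group among its members in proportion to their computation loads, or arbitrarily if these are all zero. By Lemma~\ref{lem:split}, the resulting $\w$ has the same sum as $\mathbf W$ and satisfies
\[
L^*(\m,\w)\le F(\mathbf W)\triangleq L^*(\mathbf M,\mathbf W)+\sum_{\text{groups }i}M_iW_i .
\]
Let $\mathbf W^*$ be obtained by merging $\w^*$. By Lemma~\ref{lem:merge} and \eqref{eq:smallw},
\[
F(\mathbf W^*)\le1+2\epsilon^8(5+10R)=1+O(\epsilon).
\]
Each demand $W_i^*(1-M_i)$ lies in $[0,1]$. Round it up to a multiple of $\epsilon/n$. This raises $F$ by at most $2\epsilon$ and does not lower the sum of the assignment. So among the at most $(n/\epsilon+1)^n$ nonzero points of this grid, one has
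\[
F(\mathbf W)\Big/\sum_iW_i\le(1+O(\epsilon))/Z .
\]
The algorithm evaluates this ratio within $1+\epsilon$ at every grid point, using Theorem~\ref{thm:lp}, and returns the $\w$ of the best point. This $\w$ satisfies \eqref{eq:goal}. The number of grid points is bounded in terms of $\epsilon$ alone, which proves Theorem~\ref{thm:joint}.

\end{document}
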